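# The Price of Interval Privacy: Exact Minimax Tradeoffs for Distribution Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval privacy records a data value as a random range containing it. A mechanism is scored by its privacy coverage $\tau$, the expected probability of that range. A lottery that takes exact values from some individuals and nothing from the rest can reach any coverage. We ask whether ranges estimate the population distribution better than this lottery, and what it costs to protect everyone. Under the Cramér–von Mises loss, the lottery turns out to be the unique optimal fixed mechanism. We then require every collected range to have probability at least $\gamma$ under the unknown distribution. Over bounded densities and all interactive protocols, the minimax risk is

$$\frac{1+o(1)}{n(1-\tau)}\Big(\frac16+\frac{\gamma\log^2 n}{4\pi^2}\Big),$$

uniformly in $0\le\gamma\le\tau$. Individual protection is therefore asymptotically free exactly when $\gamma=o(1/\log^2 n)$. We also find the exact constant for multiple-choice surveys, and the minimax rate when each range has at most $m$ intervals.

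**Index Terms:** distribution estimation, interval privacy, minimax risk, privacy coverage, survey.

## I. Introduction

A data collector often has to learn about a population whose members do not trust it. Interval privacy, introduced by Ding and Ding [1], serves this purpose without falsifying any answer. Suppose that Alice holds a salary $Y$. The collector, Bob, learns a random range $S$ that contains $Y$, and nothing more. Alice's protection is the fraction $L(S)$ of the population whose salaries lie in $S$. The mean of $L(S)$ is the *privacy coverage*. Ding and Ding showed that the population distribution can be consistently estimated from such ranges, and listed privacy-utility tradeoffs as future work.

Bob has another way to reach coverage $\tau$. He can take Alice's exact salary with probability $1-\tau$ and otherwise ask nothing. This *lottery* is interval-private, although it fully exposes everyone who answers. Our first question is *whether collecting ranges is more accurate than the lottery with the same coverage*.

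The lottery is ruled out by the individual-level requirement $L(S)\ge\gamma$, which was also proposed in [1] and which we call a *floor*. Our second question is *how much accuracy a floor costs*. The floor is measured by the distribution that Bob is trying to learn, so he has to respect it before he knows it.

Our contributions are the following.

- We prove a conservation law. A fixed weighted average of the statistical efficiencies of a mechanism is at most its leakage $1-\tau$, with equality when its ranges are intervals or points. It follows that the lottery is the only optimal fixed mechanism.

- We determine the minimax risk under a coverage and a floor, including the constant, for all floors at once. The lower bound allows adaptive and repeated questioning. The upper bound uses two rounds and an explicit estimator. For a fixed floor, the risk has order $\log^2n/n$, whereas [1] established consistency only. This order was recently found under local differential privacy [3], without the constant.

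- We measure the cost of two interface restrictions. Multiple-choice surveys lose nothing for vanishing floors, lose an explicit factor for fixed floors below $1/2$, and are inconsistent from $1/2$ on. Limiting ranges to $m$ intervals adds a term of order $(nm)^{-2/3}$.

Section II sets up the problem and answers the first question. Section III answers the second and gives the two extensions. Section IV tabulates some constants, Section V discusses earlier work, and Section VI concludes. Proofs are in the Appendix.

## II. Privacy Coverage and Statistical Efficiency

### A. Notation

The raw data $Y_1,\dots,Y_n$ are i.i.d. with a continuous cumulative distribution function (CDF) $F$. For a Borel set $S$, we write $L_F(S)$ for its probability and $|S|$ for its Lebesgue measure. We fix $M>1$ and let $\mathcal F$ be the class of CDFs on $[0,1]$ with density at most $M$.

We use the Cramér–von Mises loss

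$$\ell(\hat F,F)=\int(\hat F-F)^2\,dF .$$

Like privacy coverage, it is unchanged by an increasing transformation of the data. The empirical CDF of the raw data has risk $1/(6n)$.

We write $\Lambda=\log n$, $\varphi_k(t)=\sqrt2\cos(\pi kt)$, $e(x)=e^{2\pi\mathrm ix}$, $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, and $\nu(h)=\int h\,d\nu$. The positive constants $c,C$ do not depend on $n$ or $F$.

### B. Interval-Private Protocols

**Definition 1 (Protocol).** *A protocol is a Markov kernel from $(Y_1,\dots,Y_n)$ to a transcript $Z$, together with measurable ranges $S_i=S_i(Z)\ni Y_i$. Neither depends on $F$. Under every $F$, we require that given $Z$ the $Y_i$ are independent, and that $Y_i$ has law $L_F(\cdot\cap S_i)/L_F(S_i)$ whenever $L_F(S_i)>0$.*

*A mechanism is a protocol with $n=1$. A survey is a protocol in which each $S_i$ is the cell containing $Y_i$ of a finite partition determined by the other data and by external randomness.*

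*Implication 1:* For $n=1$, this is interval privacy as defined in [1], with exact disclosure allowed. The coverage of a mechanism $\mathcal M$ is $\tau(\mathcal M)=\mathbb E L_F(S)$.

*Implication 2:* Questions may depend on earlier answers, and an individual may be asked many times. Suppose that, given the past, the likelihood of each answer is proportional to the indicator that the respondent's value lies in a set. Then the likelihood of $Z$ is proportional to $\prod_i\mathbb 1\{y_i\in S_i\}$, where $S_i$ is the intersection of the sets reported by individual $i$. Definition 1 follows from Bayes' theorem.

**Definition 2 (Coverage and Floor).** *Let $0<\tau<1$ and $0\le\gamma\le\tau$. A protocol is $(\tau,\gamma)$-private if for every $F\in\mathcal F$,*

$$\frac1n\sum_{i=1}^n\mathbb E_FL_F(S_i)\ge\tau,\qquad \mathbb P_F\Big(\min_i L_F(S_i)<\gamma\Big)\le\frac1n. \tag{1}$$

*The minimax risk $R_n(\tau,\gamma)$ is the infimum of $\sup_{F\in\mathcal F}\mathbb E_F\ell(\hat F,F)$ over these protocols and all estimators $\hat F$.*

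The second condition protects all $n$ individuals at once. Its small failure probability leaves room for learning $F$ during the collection.

### C. Explanations via Simple Examples

For a mechanism with output $Z$, define

$$\eta_k=\operatorname{var}\big(\mathbb E[\varphi_k(F(Y))\mid Z]\big),\qquad k\ge1 .$$

This is the fraction of Fisher information that $Z$ retains about a perturbation of $F$ with score $\varphi_k\circ F$.

**Example 1 (Lottery).** The lottery with coverage $\tau$ has $\eta_k=1-\tau$ for every $k$.

**Example 2 (Median Question).** Asking whether $Y$ exceeds the median has coverage $1/2$. Here $\eta_k=8/(\pi k)^2$ for odd $k$, and $\eta_k=0$ for even $k$. This beats the lottery at $k=1$ and loses at every other $k$.

The next result shows that a gain at one frequency always forces a loss at others.

**Theorem 1 (Conservation).** *For every mechanism $\mathcal M$ and continuous $F$,*

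$$\sum_{k\ge1}\frac{6}{\pi^2k^2}\,\eta_k=6\int\operatorname{var}\big(\mathbb P(Y\le y\mid Z)\big)\,dF(y)\le1-\tau(\mathcal M). \tag{2}$$

*Equality holds if and only if, almost surely, the posterior of $Y$ is a point mass or is $F$ conditioned on an interval.*

The weights in (2) sum to one. The middle expression is the dependence coefficient of Dette, Siburg and Stoimenov [4], which is the limit of Chatterjee's rank correlation [5]. For the canonical interval mechanisms of [1], privacy leakage equals this coefficient.

Now apply one mechanism $\mathcal M$ independently to each individual. Its local minimax constant at a continuous $F_0$ is

$$r(\mathcal M)=\lim_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}\ n\inf_{\hat F}\ \sup_{F:\,|dF/dF_0-1|\le\varepsilon}\mathbb E_F\ell(\hat F,F).$$

**Theorem 2 (All or Nothing).** *Suppose that $\mathcal M$ has coverage $\tau\in(0,1)$ under $F_0$. Then*

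$$r(\mathcal M)\ge\frac1{6(1-\tau)}.$$

*Equality holds if and only if $\mathcal M$ is a lottery, meaning that under $F_0$ the posterior is almost surely a point mass or $F_0$ itself.*

A designer who optimizes this loss under a coverage constraint alone is thus led to collect exact values.

## III. Exact Tradeoffs, Optimal Mechanisms, and Extensions

### A. The Minimax Risk

**Theorem 3 (Exact Tradeoff).** *Fix $\tau\in(0,1)$ and $M>1$. Uniformly over $\gamma\in[0,\tau]$,*

$$R_n(\tau,\gamma)=\frac{1+o(1)}{n(1-\tau)}\Big(\frac16+\frac{\gamma\log^2n}{4\pi^2}\Big). \tag{3}$$

**Remark 1 (Interpretation of Theorem 3).** The first term is the risk of the lottery, so interaction does not improve on it. The second term is the price of the floor. A floor $\gamma_n$ is asymptotically free if and only if $\gamma_n\log^2n\to0$. It preserves the rate $1/n$ if and only if $\gamma_n\log^2n$ stays bounded. There is no conflict with Theorem 2, because the mechanisms now change with $n$. If everyone is promised coverage $\tau$, the risk is asymptotic to

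$$\frac{\tau}{1-\tau}\cdot\frac{\log^2n}{4\pi^2n}.$$

This includes $\tau>1/2$.

### B. Multiscale Ring Mechanism

Our construction uses the ring $\mathbb T=\mathbb R/\mathbb Z$, a topology suggested in [1]. A *pattern* is a random finite union of arcs $A\subseteq\mathbb T$ with $|A|>0$. The holder of $X\in\mathbb T$ draws $A$ independently of $X$, draws $V$ uniformly from $A$, and reports

$$D=A+U,\qquad U=X-V.$$

We call this a *ring mechanism*. It has three properties.

**1) Privacy.** Given $A$ and $X=x$, the rotation $U$ has density $\mathbb 1\{x\in A+u\}/|A|$. Hence the mechanism is interval-private. Let $\mathbb Q$ be the law under which $U$ is uniform and independent of $A$. If $X$ has CDF $G$, the law of $(A,U)$ satisfies

$$d\mathbb P_G/d\mathbb Q=L_G(D)/|A|. \tag{4}$$

**2) Fourier identities.** Put $a_k(D)=|D|^{-1}\int_De(-kx)\,dx$ and $I_k=\mathbb E|a_k(A)|^2$. We have $a_k(D)=a_k(A)e(-kU)$ and $\mathbb E[e(kV)\mid A]=\overline{a_k(A)}$. Therefore

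$$\mathbb E[a_k(D)\mid X]=I_k\,e(-kX),\qquad \mathbb E_{\mathbb Q}\big[a_k(D)\overline{a_l(D)}\big]=I_k\,\mathbb 1\{k=l\}. \tag{5}$$

**3) Survey form.** Suppose that, up to rotation, $A$ is a cell of a random finite partition of $\mathbb T$, picked with probability equal to its length. Bob may instead rotate the partition uniformly and ask which cell contains $X$. The range has the same law given $X$, since both procedures give

$$\mathbb E[h(D)\mid X=x]=\mathbb E\sum_{\text{cells }A'}\int h(A'+u)\,\mathbb 1\{x\in A'+u\}\,du.$$

Algorithm 1 is designed so that $I_k$ decays like $1/|k|$ up to frequencies near $\sqrt n$. A pilot round makes the data nearly uniform, so that the length of a range is nearly its probability. A short empty arc fixes the additive constant of the CDF.

---

**Algorithm 1: Two-Round Multiscale Collection**

*Input:* constants $p_0\in(0,1)$ and $\rho\in(0,1]$, an integer $q\ge2$, and the law of a random variable $p\in\{1/q,\dots,(q-1)/q\}$. Also a window length $w\in[\Lambda^{-3},1]$, which is the only input that may depend on $n$.

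*Initialization:* $B=\lceil\Lambda^{10}\rceil$, $b=1/B$, $n_0=\lceil\sqrt n\rceil$, $K=\lceil\sqrt n\Lambda^{12}\rceil$, $J=\lceil K\Lambda\rceil$, and $H=\sum_{j\le J}1/j$.

1. Cut $[0,1]$ into $B$ equal cells. Each of the first $n_0$ individuals reports a union of cells. It includes her own cell, and each other cell independently with probability $p_0$.

2. Let $\bar N_l$ be the average number of reported cells among the first $l$. For $0<l<B$, estimate $F(l/B)$ by $(\bar N_l-p_0l)/(1-p_0)$. Clip these values to $[0,1]$, take running maxima, and interpolate linearly to get a CDF $\tilde F$ with $\tilde F(0)=0$ and $\tilde F(1)=1$. Put $T(y)=b+by+(1-2b)\tilde F(y)$.

3. Define a pattern $A$ as follows. With probability $1-\rho$, let $A=\mathbb T$. Otherwise draw $p$, and independently draw $j\in\{1,\dots,J\}$ with probability $1/(jH)$. Cut $[0,w)$ into $N=qj$ equal blocks, and let $A$ be the union of $pN$ of them chosen uniformly at random.

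4. Each individual $i>n_0$ applies the ring mechanism to $X_i=T(Y_i)$, with an independent copy $A_i$ of $A$. Her range is $S_i=T^{-1}(D_i)$.

5. Compute
$$c_k(t)=\frac1b\int_0^b\frac{e(kt)-e(kx)}{2\pi\mathrm ik}\,dx,\qquad W_t(D)=\sum_{0<|k|\le K}\frac{c_k(t)\,a_k(D)}{I_k},$$
$$\hat G(t)=t-\frac b2+\frac1{n-n_0}\sum_{i>n_0}W_t(D_i).$$

*Output:* $\hat F=\hat G\circ T$, clipped to $[0,1]$.

---

For $p_0=1/2$, the pilot can be run as a survey: color the cells by fair coins and ask for the color.

**Proposition 1 (Guarantees of Algorithm 1).** *Let $\chi=\mathbb E[(1-p)/p]$. The following hold uniformly in $F\in\mathcal F$ and $w$.*

*(a) With probability $1-o(1/n)$, we have $L_F(S_i)\ge p_0-\Lambda^{-4}$ for all $i\le n_0$, and $L_F(S_i)\ge|A_i|-\Lambda^{-4}$ for all $i>n_0$. In particular, the average coverage is at least $\mathbb E|A|-o(1)$.*

*(b) The risk satisfies*

$$\mathbb E_F\ell(\hat F,F)\le\frac{1+o(1)}{n\rho}\Big(\frac16+\frac{w\Lambda^2}{4\pi^2\chi}\Big).$$

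### C. Extension: Multiple-Choice Surveys

In a general ring mechanism, Alice's device needs her value to generate the range. In a survey she only picks a displayed option, which is the transparent interface advocated in [1]. Let $R_n^{\rm sur}(\tau,\gamma)$ be the minimax risk over $(\tau,\gamma)$-private surveys.

**Theorem 4 (Price of Transparency).** *Fix $\tau\in(0,1)$ and $M>1$.*

*(a) If $\gamma_n\to0$, then $R_n^{\rm sur}(\tau,\gamma_n)/R_n(\tau,\gamma_n)\to1$.*

*(b) Fix $\gamma\in(0,\tau]$ with $\gamma<1/2$, and let $s=\lceil1/\gamma\rceil-1$. Then*

$$R_n^{\rm sur}(\tau,\gamma)=(1+o(1))\frac{\log^2n}{4\pi^2\kappa n},\qquad \kappa=\min\Big\{s-1,\ \frac{1-\tau}{\gamma(2-s\gamma)}\Big\}.$$

*(c) For fixed $\gamma\in[1/2,\tau]$, we have $\liminf_nR_n^{\rm sur}(\tau,\gamma)>0$.*

Since $s\gamma<1$, we always have $\kappa<(1-\tau)/\gamma$. Surveys are therefore strictly suboptimal at every fixed positive floor. Part (c) extends the observation in [1] that a partition cannot have two cells of probability above $1/2$.

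### D. Extension: Ranges with Few Intervals

The ranges of Algorithm 1 can have many pieces, and the next result shows that this is unavoidable. Let $R_n^{(m)}(\tau,\gamma)$ be the minimax risk when every range is a union of at most $m$ intervals.

**Theorem 5 (Price of Simple Ranges).** *There is $c>0$, depending only on $M$, such that for all $m\ge1$ and $0<\gamma\le\tau<1$,*

$$R_n^{(m)}(\tau,\gamma)\ge c\Big(\frac{\gamma^2}{nm}\Big)^{2/3}.$$

*For fixed $\gamma$ and $\tau$, uniformly over $m\ge2$,*

$$R_n^{(m)}(\tau,\gamma)\asymp\frac{\log^2n}{n}+\frac1{(nm)^{2/3}}.$$

*This rate is attained without interaction, and with $L_F(S_i)\ge\tau$ surely.*

At a fixed floor, ranges with a bounded number of pieces give the rate $n^{-2/3}$ at best. The optimal rate is reached exactly when $m\gtrsim\sqrt n/\log^3n$.

## IV. Numerical Illustration

Table I evaluates the formulas of Theorems 3 and 4. Its entries are exact limits, and no simulation is involved.

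**Table I.** The limit of $4\pi^2n/\log^2n$ times the minimax risk.

| $(\tau,\gamma)$ | $(0.9,0.1)$ | $(0.3,0.3)$ | $(1/3,1/3)$ | $(0.6,0.4)$ | $(0.6,0.6)$ |
|---|---|---|---|---|---|
| All protocols | $1$ | $3/7$ | $1/2$ | $1$ | $3/2$ |
| Surveys | $11/10$ | $1/2$ | $1$ | $6/5$ | $\infty$ |

The survey constant doubles between the second and third settings. At $\gamma=1/3$, a three-option question would have to split the unknown distribution into exact thirds.

## V. Related Literature

*Interval and subset privacy.* Ding and Ding [1] proved consistency of the nonparametric maximum likelihood estimator for general ranges. They also found the best single-threshold design for a given linear functional. Wang and Ding [2] treated categorical data. They distinguished designs that need the true value from those that do not, and gave a moment estimator of which (5) is a continuous analogue. We know of no earlier minimax result under a coverage constraint.

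*Coarse data.* The posterior condition in Definition 1 is coarsening at random [6]. It is known that not every such coarsening comes from a random partition [7], and Theorem 4 measures the statistical value of the difference. Cube-root rates for interval censoring with few anchor points are classical [8].

*Local differential privacy.* The closest rate result is by Liu, Chang and Hu [3]. For privacy parameter $\alpha\le1$ and smooth positive densities, they proved that the integrated squared CDF risk has order $\log^2(n\alpha^2)/(n\alpha^2)$. Their upper bound uses hierarchical range queries [9]. Their lower bound combines cosine perturbations, the van Trees inequality [10], and a bound on the trace of the Fisher information [11]. Our lower bound for the second term of (3) follows the same scheme. Their theorem does not apply here, since an informative interval-private mechanism is never locally differentially private [1]. Beyond that scheme, (3) needs the conservation law, a prior that reaches frequency $n^{1/2-o(1)}$, and a mechanism that meets both information bounds at once.

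*Optimal private designs.* Allocating information by the square root of the spectrum of the loss is familiar from factorization mechanisms [12]. For prefix sums, it also produces a squared logarithm divided by $\pi^2$ [13]. Reporting a random set of fixed size appears in subset selection [14]. Pilot rounds are used for efficient private estimation in [15].

*Pointwise maximal leakage.* The pointwise maximal leakage [16] of a range $S$ is $\log(1/L_F(S))$, so a floor bounds this leakage. Grosse et al. [17] study testing and mean estimation when such a bound must hold for every output and every density bounded below by a constant. Our floor is instead required with high probability under the distribution that generates the data.

## VI. Conclusion and Further Remarks

We determined what interval privacy costs in distribution estimation.

1) *Coverage:* average coverage $\tau$ costs as much as discarding a fraction $\tau$ of the sample, and it favors exact disclosure.

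2) *Floor:* protecting everyone at level $\gamma$ multiplies this risk by $1+3\gamma\log^2n/(2\pi^2)$.

3) *Interface:* surveys and simple ranges carry the further costs given in Theorems 4 and 5.

The results are asymptotic. The error terms in Proposition 1 decay slowly, and we have not tuned Algorithm 1 for practical sample sizes. The optimality of the lottery also depends on the loss, as Example 2 shows for a single functional. It remains open to find the best mechanism under weighted losses, and to decide whether the pilot round is needed when $\gamma\log^2n$ has a finite positive limit.

## Appendix

### Proof of Theorem 1

Let $\omega(y)=\int_0^1(\mathbb 1\{y\le t\}-t)^2dt$. Then $\omega\ge0$ and $\int_0^1\omega=1/6$.

**Lemma 1.** *Let $\nu$ be a probability measure on $[0,1]$ with CDF $\Pi$. Then*

$$\sum_{k\ge1}\frac{\nu(\varphi_k)^2}{\pi^2k^2}=\int_0^1(\Pi(t)-t)^2dt=\nu(\omega)-\int_0^1\Pi(1-\Pi)\,dt. \tag{6}$$

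*If $\nu$ is uniform on a set $S$ with $|S|>0$, then*

$$\int_0^1\Pi(1-\Pi)\,dt\ge\frac{|S|}6,\qquad \sum_{k\ge1}\nu(\varphi_k)^2=\frac{1-|S|}{|S|}. \tag{7}$$

*The inequality is an equality if and only if $S$ is an interval up to a null set.*

*Proof.* By Fubini's theorem, the coefficient of $\Pi(t)-t$ on $\sqrt2\sin(\pi kt)$ is $\nu(\varphi_k)/(\pi k)$. Parseval's identity gives the first equality in (6). The second follows from $\nu(\omega)=\int(\Pi-2t\Pi+t^2)\,dt$.

If $\nu$ is uniform on $S$, then $\int_S\Pi(1-\Pi)\,dt=|S|\int\Pi(1-\Pi)\,d\Pi=|S|/6$. The integral over the complement vanishes exactly when $S$ agrees almost everywhere with the interval $\{0<\Pi<1\}$. The identity in (7) is Parseval's identity for $\mathbb 1_S/|S|$. ∎

Applying a mechanism to $F^{-1}(Y')$, with $Y'$ uniform, gives a mechanism for $Y'$. This preserves every quantity in Theorems 1 and 2. We may thus assume that $F$, respectively $F_0$, is uniform.

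Let $\nu$ be the posterior of $Y$. Then $\eta_k=\mathbb E\nu(\varphi_k)^2$, $\mathbb E\Pi(t)=t$, and $\mathbb E\nu(\omega)=1/6$. When $|S|=0$, the inequality in (7) still holds, with equality exactly when $\nu$ is a point mass. Taking expectations in (6) proves the theorem. ∎

### Proof of Theorem 2

We first give a form of the van Trees inequality [10] that is used in all our lower bounds.

Let $h_1,\dots,h_K$ be bounded functions on $[0,1]$ with zero integral. Suppose that their primitives $\Phi_k(t)=\int_0^th_k$ are nonzero and orthogonal in $L^2[0,1]$. For $\varepsilon\in(0,1)$, put

$$f_\theta=1+\sum_{k\le K}\theta_kh_k,\qquad \Theta=\{\theta:\|f_\theta-1\|_\infty\le\varepsilon\},$$

and let $F_\theta$ be the CDF of $f_\theta$. Let $\psi^2$ be a prior density, where $\psi$ is Lipschitz on $\mathbb R^K$ and vanishes outside $\Theta$.

Given a protocol, let $\nu_i$ be the posterior of $Y_i$ computed under the uniform distribution. Define

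$$v_k=\frac1n\sum_i\mathbb E\,\nu_i(h_k)^2,\qquad \mathcal J_k=4\int(\partial_k\psi)^2,\qquad \tilde v_k=\frac{v_k}{(1-\varepsilon)^2}+\frac{\mathcal J_k}n .$$

Here $\mathbb E$ averages over $\theta\sim\psi^2$ and data drawn from $f_\theta$.

**Lemma 2.** *Every estimator satisfies*

$$n\sup_{\theta\in\Theta}\mathbb E_\theta\ell(\hat F,F_\theta)\ge(1-\varepsilon)\sum_{k\le K}\frac{\|\Phi_k\|_2^2}{\tilde v_k}.$$

*Proof.* By conditional independence, the density of $Z$ under $\theta$ relative to $\theta=0$ is

$$p_\theta=\mathbb E_0\Big[\prod_if_\theta(Y_i)\,\Big|\,Z\Big]=\prod_i\nu_i(f_\theta). \tag{8}$$

Its $k$th score is $\sum_i\nu_i(h_k)/\nu_i(f_\theta)$. For $i\ne i'$, the product of terms $i$ and $i'$ has $\mathbb P_\theta$-expectation

$$\mathbb E_0\Big[h_k(Y_i)h_k(Y_{i'})\prod_{l\ne i,i'}f_\theta(Y_l)\Big]=0.$$

In the same way, each term has mean zero. Since $\nu_i(f_\theta)\ge1-\varepsilon$, the joint score $\partial_k\log(\psi^2p_\theta)$ has second moment at most $n\tilde v_k$.

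We may assume $0\le\hat F\le1$. Put $\hat\theta_k=\int(\hat F(t)-t)\Phi_k(t)\,dt/\|\Phi_k\|_2^2$. Integration by parts in $\theta_k$ gives

$$\mathbb E\big[(\hat\theta_k-\theta_k)\,\partial_k\log(\psi^2p_\theta)\big]=1.$$

So $\mathbb E(\hat\theta_k-\theta_k)^2\ge1/(n\tilde v_k)$ by the Cauchy–Schwarz inequality. Bessel's inequality gives $\ell(\hat F,F_\theta)\ge(1-\varepsilon)\sum_k\|\Phi_k\|_2^2(\hat\theta_k-\theta_k)^2$, and the lemma follows. ∎

Take $h_k=\varphi_k$, so that $\|\Phi_k\|_2^2=(\pi k)^{-2}$. Fix $K$, $\varepsilon$ and $\psi$. The outputs are independent, and the $i$th has density $\nu_i(f_\theta)\le1+\varepsilon$ relative to $\theta=0$. Hence $v_k\le(1+\varepsilon)\eta_k$. Let $n\to\infty$, then $\varepsilon\to0$, then $K\to\infty$. Lemma 2, Jensen's inequality and Theorem 1 give

$$6\,r(\mathcal M)\ge\sum_k\frac6{\pi^2k^2}\frac1{\eta_k}\ge\Big(\sum_k\frac6{\pi^2k^2}\eta_k\Big)^{-1}\ge\frac1{1-\tau}.$$

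Suppose that equality holds. Then $\eta_k=1-\tau$ for all $k$, and (2) is an equality. On $\{|S|>0\}$, the bounded variables $\nu(\varphi_k)$ tend to zero by (7). On the complement, Jensen's inequality and the Riemann–Lebesgue lemma give

$$\mathbb E[\nu(\varphi_k)^2;|S|=0]\le\mathbb E[1+\cos(2\pi kY);|S|=0]\to\mathbb P(|S|=0).$$

Thus $\mathbb E(1-|S|)=1-\tau\le\mathbb P(|S|=0)$, which forces $|S|\in\{0,1\}$ almost surely. When $|S|=0$, equality in (2) makes the posterior a point mass. So $\mathcal M$ is a lottery.

Conversely, a lottery discloses $Y$ on an event of probability $1-\tau$ that is independent of $Y$. The empirical CDF of the disclosed values has risk $(1+o(1))/(6n(1-\tau))$, uniformly over the neighborhood. ∎

### Proof of Proposition 1

Call a probability *negligible* if it is $O(e^{-c\Lambda^2})$. It remains so after multiplication by any power of $n$. Note that $H\sim\log K\sim\Lambda/2$.

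We use two classical facts [18] about a function on $\mathbb T$ with Lipschitz constant $a$. Its $K$th Fourier partial sum has uniform error at most $Ca\log K/K$. If the terms are multiplied by the Jackson multipliers $\lambda_k$, which satisfy $\lambda_0=1$ and $\lambda_k=\lambda_{-k}\in[-1,1]$, the error is at most $Ca/K$.

*Step 1: The pilot.* Toss a $p_0$-coin for every cell, including the respondent's own. Her range contains all cells that show heads. The squared cell probabilities sum to at most $Mb$. By Hoeffding's inequality, $L_F(S_i)<p_0-\Lambda^{-4}$ has probability at most $\exp(-2\Lambda^{-8}/(Mb))$, which is negligible.

The estimates of $F(l/B)$ are unbiased averages of variables with range at most $B/(1-p_0)$. By Hoeffding's inequality again, they are all within $b$ of their targets, except with negligible probability. Clipping and running maxima preserve this, so $\|\tilde F-F\|_\infty\le(M+1)b$. The loss is at most one, so we may condition on such a pilot from now on.

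The map $T$ sends $[0,1]$ onto $[b,1]$, has slope at least $b$, and satisfies $|T-\tilde F|\le2b$. Let $G$ be the CDF of $X=T(Y)$, and let $\Delta(t)=G(t)-t$. Then $G=0$ on $[0,b]$. Also, $\Delta$ is a function on $\mathbb T$ with Lipschitz constant at most $M/b$, and

$$\|\Delta\|_\infty\le\delta:=(M+3)b.$$

In particular, the $G$-probability of any arc is within $2\delta$ of its length.

*Step 2: The floor.* Let $\mathcal B=\{\,|L_G(D)-|A||>\Lambda^{-4}\}$. Work under $\mathbb Q$, and condition on $A\ne\mathbb T$ and on $(p,j,U)$. Let $\xi_l$ indicate that block $l$ is chosen. Let $d_l$ be the $G$-probability of the rotated block minus its length. Then

$$L_G(D)-|A|=\sum_l\xi_ld_l,\qquad \Big|\sum_ld_l\Big|\le2\delta,\qquad \sum_ld_l^2\le2\delta\sum_l|d_l|\le4\delta.$$

If the $\xi_l$ were independent Bernoulli$(p)$ variables, Hoeffding's inequality would give

$$\mathbb P\Big(\Big|\sum_l(\xi_l-p)d_l\Big|>\tfrac12\Lambda^{-4}\Big)\le2\exp\big(-\Lambda^{-8}/(8\delta)\big).$$

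Their actual law is this law conditioned on $\sum_l\xi_l=pN$. That value is the binomial mode, so it has probability at least $1/(N+1)$. Since $2\delta\le\Lambda^{-4}/2$ for large $n$, the probability $\mathbb Q(\mathcal B)$ is negligible. By (4) and $|A|\ge\Lambda^{-3}/q$, so is $\mathbb P_G(\mathcal B)$. As $L_F(S_i)=L_G(D_i)$, a union bound proves (a).

*Step 3: The spectrum.* Condition on $A\ne\mathbb T$ and on $(p,j)$. Let $z_l$ be the integral of $e(-kx)$ over block $l$. The variance formula for sampling without replacement gives

$$\begin{aligned}\mathbb E\Big|\sum_l\xi_lz_l\Big|^2&=p^2\Big|\sum_lz_l\Big|^2+\frac{p(1-p)N}{N-1}\Big(\sum_l|z_l|^2-\frac1N\Big|\sum_lz_l\Big|^2\Big)\\&\ge\Big(p^2-\frac pN\Big)\Big|\sum_lz_l\Big|^2+p(1-p)\sum_l|z_l|^2.\end{aligned}$$

Here $|\sum_lz_l|=w|\operatorname{sinc}(kw)|$ and $|z_l|=(w/N)|\operatorname{sinc}(kw/N)|$. Divide by $|A|^2=p^2w^2$ and average, using $\mathbb E[1/(pN)]\le\mathbb E[1/j]\le2/H$. For $k\ge1$, we obtain

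$$I_k=I_{-k}\ge\rho\Big\{\Big(1-\frac2H\Big)\operatorname{sinc}^2(kw)+\frac{\chi}{qH}\,\Sigma\Big(\frac{kw}q\Big)\Big\},\qquad \Sigma(x)=\sum_{j\le J}\frac{\operatorname{sinc}^2(x/j)}{j^2}. \tag{9}$$

For $0<x\le K$, the terms with $j\ge2x$ give $\Sigma(x)\ge c/(1+x)$.

Next let $x\to\infty$ with $x\le K$, so that $J/x\to\infty$. For fixed $a>1$, the terms of $x\Sigma(x)$ with $x/a\le j\le ax$ form a Riemann sum for

$$\frac1{\pi^2}\int_{1/a}^a\sin^2(\pi/u)\,du=\int_{1/a}^a\operatorname{sinc}^2v\,dv.$$

This tends to $1/2$ as $a\to\infty$. Hence $x\Sigma(x)\ge1/2-o(1)$.

Let $k_0=\Lambda^{-1/2}/w$. Since $B^2w\to\infty$, (9) gives

$$I_k\ge\begin{cases}(1-o(1))\,\rho,&1\le k\le k_0,\\ c/\{H(1+kw)\},&k_0<k\le B^2,\\ (1-o(1))\,\rho\chi/(2Hwk),&B^2<k\le K.\end{cases}$$

*Step 4: The variance.* By (5), $\mathbb E_{\mathbb Q}W_t^2=\sum_{0<|k|\le K}|c_k(t)|^2/I_k$. We treat the three frequency ranges in turn.

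For the first range, Jensen's inequality and Parseval's identity for the indicator of an interval give

$$\sum_{k\ne0}|c_k(t)|^2\le\frac1b\int_0^b|t-x|(1-|t-x|)\,dx\le t(1-t)+b.$$

In the second range, $|c_k|\le1/(\pi|k|)$. Its contribution is at most $CH(1/k_0+w\log B)=o(w\Lambda^2)$.

In the third range, $|c_k|\le(1+b)/(2\pi|k|)$. Its contribution is at most $(1+o(1))Hw\log K/(\pi^2\rho\chi)$.

Therefore, uniformly in $t$,

$$\mathbb E_{\mathbb Q}W_t^2\le\frac{1+o(1)}\rho\Big(t(1-t)+b+\frac{w\Lambda^2}{4\pi^2\chi}\Big). \tag{10}$$

Outside $\mathcal B$, the density (4) is at most $1+q/\Lambda$. Also, $|W_t|$ is bounded by a power of $n$. Hence $\mathbb E_GW_t^2\le(1+o(1))\mathbb E_{\mathbb Q}W_t^2+o(1)$.

*Step 5: The bias.* Since $G=0$ on $[0,b]$,

$$G(t)=t-\frac b2+\Delta(t)-\frac1b\int_0^b\Delta(x)\,dx. \tag{11}$$

For $k\ne0$, the $k$th Fourier coefficient of $\Delta$ is $\mathbb Ee(-kX)/(2\pi\mathrm ik)$. By (5), $\mathbb E\hat G(t)$ is the right side of (11) with $\Delta$ replaced by its $K$th partial sum. The bias is thus $O(B\log K/K)=o(n^{-1/2})$, uniformly in $t$.

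Finally, $\ell(\hat F,F)\le\int(\hat G-G)^2dG$ and $\int t(1-t)\,dG(t)=1/6+O(\delta)$. Integrating (10) against $dG$ proves (b). ∎

### Proof of Theorem 3

It suffices to prove (3) along every sequence $\gamma=\gamma_n$ that converges to some $\gamma_*\in[0,\tau]$.

*Lower bound.* Fix $0<\varepsilon\le\min(1/2,M-1)$. We apply Lemma 2 with $h_k=\varphi_k$ and $K=\lfloor\sqrt n/\Lambda^2\rfloor$.

Let $\phi$ be the density of $K$ independent $N(0,\sigma^2)$ variables, with $\sigma^2=1/(K\Lambda^2)$. Bernstein's inequality for trigonometric polynomials [18] gives $\|f_\theta'\|_\infty\le\pi K\|f_\theta-1\|_\infty$. So $\|f_\theta-1\|_\infty$ is at most twice the maximum of $|f_\theta-1|$ over $4K+1$ equally spaced points. Under $\phi$, each value of $f_\theta-1$ is a centered Gaussian with variance at most $2/\Lambda^2$. Hence $\|f_\theta-1\|_\infty\le\varepsilon/2$ with probability tending to one. Put

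$$\zeta(\theta)=\min\big\{1,(2-2\|f_\theta-1\|_\infty/\varepsilon)_+\big\},\qquad \psi=\frac{\zeta\sqrt\phi}{\|\zeta\sqrt\phi\|_2}.$$

This $\psi$ is Lipschitz and vanishes outside $\Theta$. Its denominator tends to one, and $|\partial_k\zeta|\le2\sqrt2/\varepsilon$. Thus $\mathcal J_k=O(\sigma^{-2})$ and $\sum_k\mathcal J_k/n=O(\Lambda^{-2})$.

Fix a $(\tau,\gamma)$-private protocol, and write $L_i=L_{F_\theta}(S_i)$. By (8),

$$\mathbb E_\theta\nu_i(\omega)\le(1+\varepsilon)\,\mathbb E_0\Big[\nu_i(\omega)\prod_{l\ne i}\nu_l(f_\theta)\Big]=\frac{1+\varepsilon}6.$$

Also $|S_i|\ge L_i-\varepsilon$. Lemma 1 and (1) give the first information bound,

$$\sum_{k\le K}\frac{v_k}{\pi^2k^2}\le\frac{1-\tau+2\varepsilon}6. \tag{12}$$

Let $\Xi_i=\sum_{k\le K}\nu_i(\varphi_k)^2$ and $C_\varepsilon=(1+\varepsilon)/(1-\varepsilon)$. From $|\varphi_k|\le\sqrt2$ and (7),

$$\Xi_i\le2K,\qquad \Xi_i\le C_\varepsilon\frac{1-L_i}{L_i}\quad\text{if }L_i>0. \tag{13}$$

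For $\gamma>0$, use the first bound on $\{L_i<\gamma\}$ and the second elsewhere. With (1), this gives the second information bound,

$$\sum_{k\le K}v_k\le C_\varepsilon\frac{1-\tau}\gamma+\frac{2K}n. \tag{14}$$

Split the sum in Lemma 2 at $k=\Lambda$, and apply the Cauchy–Schwarz inequality to each part:

$$\sum_{k\le K}\frac1{\pi^2k^2\tilde v_k}\ge\frac{\big(\sum_{k\le\Lambda}(\pi k)^{-2}\big)^2}{\sum_{k\le K}(\pi k)^{-2}\tilde v_k}+\frac{\big(\sum_{\Lambda<k\le K}(\pi k)^{-1}\big)^2}{\sum_{k\le K}\tilde v_k}. \tag{15}$$

The numerators are $(1+o(1))/36$ and $(1+o(1))\Lambda^2/(4\pi^2)$. Bound the denominators by (12) and (14), dropping the second term if $\gamma=0$. We get

$$nR_n(\tau,\gamma)\ge(1-o(1))(1-\varepsilon)^3\Big\{\frac1{6(1-\tau+2\varepsilon)}+\frac{\gamma\Lambda^2}{4\pi^2C_\varepsilon(1-\tau)}\Big\}.$$

Letting $\varepsilon\downarrow0$ proves the lower bound.

*Upper bound when $\gamma_*>0$.* In Algorithm 1, take $w=1$, $\rho=(1-\tau)/(1-\gamma_*)$, and a constant rational $p=p_0\in(\gamma_*,1)$. Then $1-\mathbb E|A|=\rho(1-p)<1-\tau$. By Proposition 1, the protocol is $(\tau,\gamma)$-private for large $n$, and its risk is at most

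$$(1+o(1))\,\frac{1-\gamma_*}{1-\tau}\cdot\frac p{1-p}\cdot\frac{\Lambda^2}{4\pi^2n}.$$

Let $p\downarrow\gamma_*$.

*Upper bound when $\gamma_*=0$.* Fix $q$ and $\rho<1-\tau$. Take $p_0=1/2$, $p=1/q$, and

$$1/w=\big\lfloor1/\{q(\gamma+\Lambda^{-3})\}\big\rfloor.$$

Then $|A|\ge\gamma+\Lambda^{-3}$ and $\mathbb E|A|\ge1-\rho>\tau$. So the protocol is $(\tau,\gamma)$-private for large $n$. Here $\chi=q-1$ and $w\sim q(\gamma+\Lambda^{-3})$, so the risk is at most

$$\frac{1+o(1)}{n\rho}\Big(\frac16+\frac q{q-1}\cdot\frac{\gamma\Lambda^2}{4\pi^2}\Big).$$

Let $\rho\uparrow1-\tau$ and $q\to\infty$. ∎

### Proof of Theorem 4

*Part (a).* Consider the protocol just used for $\gamma_*=0$. Cut $\mathbb T$ into $1/w$ windows of $qj$ blocks each. Split the blocks of each window uniformly at random into $q$ classes of equal size. Up to rotation, each class has the law of the pattern given $j$ and $A\neq\mathbb T$. By Property 3 of Section III-B, the protocol can be run as a survey. With Theorem 3, this proves (a).

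*Upper bound in (b).* Take a rational $g\in(\gamma,1/s)$ and an integer $q$ such that $qg$ is an integer. Let $w=1$ and $p_0=1/2$. Split the blocks at random into $s-1$ classes of length $g$ and one class of length $1-(s-1)g>g$. Let $p$ be the length of a class picked with probability equal to its length. By Property 3, Algorithm 1 can again be run as a survey. It has

$$\chi=s-1,\qquad 1-\mathbb Ep=(s-1)g(2-sg).$$

By Proposition 1, it is $(\tau,\gamma)$-private for large $n$ whenever $\rho\le1$ and $\rho(s-1)g(2-sg)<1-\tau$. Its risk is at most $(1+o(1))\Lambda^2/(4\pi^2n\rho\chi)$. As $g\downarrow\gamma$, we can choose $\rho$ so that $\rho\chi\to\kappa$.

*Lower bounds in (b) and (c).* Keep the notation of the lower bound in Theorem 3. We first claim that $\Xi_i=0$ almost surely on $\{L_i=\gamma\}$. For a fixed transcript,

$$L_i=|S_i|\Big(1+\sum_k\theta_k\nu_i(\varphi_k)\Big)$$

is affine in $\theta$. Its level set at $\gamma$ is Lebesgue-null unless $\Xi_i=0$. By (8), the law of $(\theta,Z)$ is absolutely continuous with respect to the product of Lebesgue measure and $\mathbb P_0$. This proves the claim.

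Condition on $\theta$ and on the partition for individual $i$. Let $p_1,\dots,p_r$ be the cell probabilities that are at least $\gamma$. Put

$$\beta=1-\sum_{l\le r}p_l,\qquad r^*=(r-1)_+\mathbb 1\{r\le s\}.$$

By (1), $\mathbb E\beta\le1/n$.

If $r>s$, then $r\gamma\ge1$. All the $p_l$ then equal $\gamma$, and $\Xi_i=0$ almost surely. If $r\le s$, we average (13) over the cells and use $\sum_l(1-p_l)=r-1+\beta$. In both cases, the conditional mean of $\Xi_i$ is at most

$$C_\varepsilon r^*+(C_\varepsilon+2K)\beta. \tag{16}$$

Suppose that $2\le r\le s$. The conditional mean of $1-L_i$ is at least $\sum_lp_l(1-p_l)$. On the simplex $\{p_l\ge\gamma,\ \sum_lp_l=1-\beta\}$, this concave function is smallest at a vertex, where $r-1$ coordinates equal $\gamma$. Since $x(1-x)$ is 1-Lipschitz on $[0,1]$,

$$\sum_lp_l(1-p_l)\ge(r-1)\gamma(2-r\gamma)-\beta\ge r^*\gamma(2-s\gamma)-\beta.$$

The resulting bound on the conditional mean of $1-L_i$ holds trivially when $r^*=0$.

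Average over $i$, and use (1), (16) and $r^*\le s-1$. This gives

$$\sum_{k\le K}v_k\le C_\varepsilon\kappa+O(K/n). \tag{17}$$

Using (17) in the second term of (15), and letting $\varepsilon\downarrow0$, proves the lower bound in (b).

In (c), we have $s=1$ and $\kappa=0$. The proof of (17) holds for every $K$ and every prior allowed in Lemma 2. Take $K=1$ and a prior that does not depend on $n$. Then $\tilde v_1=O(1/n)$, and Lemma 2 bounds the risk away from zero. ∎

### Proof of Theorem 5

*Lower bound.* Let $\varepsilon=\min(1/2,M-1)$ and $K=\lceil(nm/\gamma^2)^{1/3}\rceil$. Cut $[0,1]$ into $K$ equal cells. Let $h_k$ equal $\sqrt K$ on the left half of cell $k$, $-\sqrt K$ on its right half, and zero elsewhere. The primitives have disjoint supports, and $\|\Phi_k\|_2^2=1/(12K^2)$. Take

$$\psi\propto\prod_k\cos\Big(\frac{\pi\sqrt K\theta_k}{2\varepsilon}\Big)\quad\text{on }\Theta=\big[-\varepsilon/\sqrt K,\ \varepsilon/\sqrt K\big]^K.$$

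Then $\mathcal J_k=\pi^2K/\varepsilon^2$.

The integral $\int_{S_i}h_k$ vanishes unless an endpoint of $S_i$ lies inside cell $k$. This happens for at most $2m$ cells, and for these the integral is at most $1/(2\sqrt K)$ in absolute value. If $L_i\ge\gamma$, then $|S_i|\ge\gamma/2$, so $\sum_k\nu_i(h_k)^2\le2m/(K\gamma^2)$. In any case, this sum is at most $K$. Therefore

$$n\sum_k\tilde v_k\le\frac{8nm}{K\gamma^2}+4K+\frac{\pi^2K^2}{\varepsilon^2}\le CK^2.$$

By Lemma 2 and the Cauchy–Schwarz inequality, the risk is at least $c/K^2$. This is the first claim. For a fixed floor, Theorem 3 supplies the other term of the lower bound.

*Upper bound.* We may assume $2\le m\le n$, since the claimed rate is $\Lambda^2/n$ for $m\ge n$. Let $d$ be the integer with $2^d\le m-1<2^{d+1}$. With probability $1/2$, let $j=2^d$. Otherwise draw $j$ uniformly from $\{1,2,4,\dots,2^d\}$. Draw $u$ uniformly from $[0,(1-\tau)/M]$. Form $A$ by removing from $\mathbb T$ each of the arcs $[l/j,(l+u)/j)$, $0\le l<j$, independently with probability $1/2$.

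Apply this ring mechanism directly to each $Y_i$. The range is a union of at most $j+1\le m$ intervals, and it has probability at least $1-Mu\ge\tau$.

Since $|A|\le1$, the variance due to the $j$ fair coins gives, for $k\ge1$,

$$I_k\ge\mathbb E\,\frac{j\sin^2(\pi ku/j)}{4\pi^2k^2}\ge c\,\mathbb E\min\Big\{\frac1j,\frac j{k^2}\Big\}.$$

For $k\le2^d$, the value $j\in[k,2k)$ shows that $I_k\ge c/((d+1)k)$. For $k>2^d$, the value $j=2^d$ shows that $I_k\ge cm/k^2$.

With the Jackson multipliers $\lambda_k$ of degree $K$, put

$$\hat F(t)=t+\frac1n\sum_{i=1}^n\ \sum_{0<|k|\le K}\lambda_k\,\frac{e(kt)-1}{2\pi\mathrm ik}\,\frac{a_k(S_i)}{I_k}.$$

By (5), $\mathbb E\hat F(t)=t+\Delta_K(t)-\Delta_K(0)$, where $\Delta_K$ is the Jackson approximation of $F(t)-t$. The bias is therefore at most $C/K$. The density (4) is at most $M$, so (5) bounds the variance by

$$\frac Cn\sum_{k\le K}\frac1{k^2I_k}\le C\Big(\frac{\Lambda^2}n+\frac K{nm}\Big).$$

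Taking $K=\lceil(nm)^{1/3}\rceil$ completes the proof. ∎
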